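# THE PRICE OF SEPARATING KNOTS: SHARP SMALL-GAP DAMAGE EXPONENTS FOR FIXED-SIGN MULTI-BIAS ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separating the knots of a fixed-sign multi-bias unit changes the activation that the unit replaces. We determine how small this change can be in $L^2(\mathbb R)$ when the unit has at least three branches, its coefficients are $\pm1$, and every two knots are at least $\delta$ apart. For ReLU the minimum is exactly $\sqrt{2/3}\,\delta^{3/2}$, and additional branches never help. For standard smooth activations they help greatly, but only down to a positive floor. As $\delta\to0$, the infimum over all branch counts is $e^{-(1+o(1))L}$, where $L=\frac{\pi^2}{8}(3/\delta)^{2/3}$ for GELU and $L=\pi^2/(2\sqrt\delta)$ for SiLU, softplus and the logistic sigmoid. Both formulas are cases of one law governed by the decay of the activation's Fourier transform. Reaching any fixed fraction of the optimal exponent takes $\Theta(L)$ branches, and we also find the sharp exponent for every branch budget $o(L)$. The construction arranges the signs in runs along a conformally warped coordinate, then shifts whole runs to cancel the error of rounding them to integer lengths.

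## 1 INTRODUCTION

An initialization with fixed coefficients must use the same parameters both to spread its knots and to reproduce a pretrained activation. Anonymous (2026) calls the resulting conflict the *escape–damage dilemma*. That paper measures the damage of three separated ReLU initializations, then avoids it by learning coefficients that start at zero. It leaves open how much damage is unavoidable. A fixed-sign unit with many well-placed branches might cancel its own error.

We show that the answer depends on the activation. For ReLU, the symmetric three-branch unit is already optimal. For GELU, the activation of the ViT backbone in that paper, three branches give damage $\delta^{2+o(1)}$. More branches reduce it faster than any power of $\delta$, until the gain stops at a floor that no branch count can pass.

Inequalities for exponential sums (Borwein & Erdélyi, 1997; Erdélyi et al., 2010) point to the order of this floor's exponent, but their upper and lower constants do not match. For GELU, matching them requires cancellation at a different accuracy at each frequency, using only coefficients $\pm1$ and without violating the gap.

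Our contributions, all for $\pm1$ coefficients and whole-line $L^2$ damage, are:

1. We compute the minimum ReLU damage for every gap and branch budget.
2. We find the small-gap exponent, including its constant, for activations with a nonvanishing spectrum that decays like $e^{-c|\omega|^\alpha}$, $\alpha\ge1$.
3. We construct units that approach this exponent with the optimal order of branches.
4. We find the sharp exponent for all branch budgets of smaller order.

## 2 FIXED-SIGN UNITS AND THEIR DAMAGE

**Definition.** A fixed-sign unit with gap $\delta$ is

$$f(z)=\sum_{k=1}^{K}(-1)^{k+1}\sigma(z-t_k),\qquad K\ge3\text{ odd},\qquad |t_j-t_k|\ge\delta\quad(j\ne k).$$

The knots may occur in any order, so the signs need not alternate along the line. The *damage* is $\|f-\sigma\|_{L^2(\mathbb R)}$. Let $D_\sigma(K,\delta)$ be its infimum over units with at most $K$ branches. We allow $K=\infty$, meaning any finite number.

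**Damage is a weighted exponential sum.** Write $[t]$ for the unit mass at $t$. The *defect measure* of a unit is

$$\mu=\sum_k(-1)^{k+1}[t_k]-[t_*],\qquad t_*=0,$$

so $f-\sigma=\sigma*\mu$. The reference atom $t_*$ is not a knot and need not respect the gap. Put $\hat\mu(\omega)=\int e^{-i\omega t}d\mu(t)$. If $\sigma''\in L^1$ and the damage is finite, Plancherel's theorem gives

$$2\pi\|f-\sigma\|_2^2=\int\Sigma(\omega)^2|\hat\mu(\omega)|^2d\omega,\qquad \Sigma(\omega)=\frac{|\widehat{\sigma''}(\omega)|}{\omega^2}.\tag{1}$$

The damage is finite whenever the first moment of $\mu$ vanishes, since $\mu$ is then the second derivative of a compactly supported continuous function.

**Proposition 1 (Extra ReLU branches do not help).** *For all $K\ge3$ and $\delta>0$, $D_{\rm ReLU}(K,\delta)=\sqrt{2/3}\,\delta^{3/2}$.*

*Proof.* Sort the knots and put $e=f-\sigma$. If $e\in L^2$, it vanishes on both tails, so after reflecting we may assume $t_*\ge t_2$. After a sign change, $e(z)=z-t_1$ on $[t_1,t_2]$. On $(t_2,t_2+\delta)$ only the atoms $t_1,t_2,t_*$ can be active, so $e'\ge-1$ and $e(z)\ge\delta-(z-t_2)$. Each interval contributes at least $\delta^3/3$ to $\int e^2$. Equality holds for $f(z)=\sigma(z+\delta)-\sigma(z)+\sigma(z-\delta)$. □

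At $\delta=0.5$, dividing by the norm of ReLU on $[-3,3]$ gives $0.096$. This agrees with the figure in Anonymous (2026), although that paper does not state its window.

## 3 SMOOTH ACTIVATIONS HAVE A STRETCHED-EXPONENTIAL FLOOR

Say that $\sigma$ has *type* $(\alpha,c)$, with $\alpha\ge1$ and $c>0$, if $\sigma''\in L^1$, $\Sigma$ is bounded away from zero on bounded sets, and $-\log\Sigma(\omega)\sim c|\omega|^\alpha$ as $|\omega|\to\infty$. Define

$$\kappa_0=\frac{\pi^3(\alpha+1)}{8\alpha},\qquad L=\left(\frac{\kappa_0\,c^{1/\alpha}}{\delta}\right)^{\alpha/(\alpha+1)}.$$

**Theorem 1 (The damage floor).** *Let $\sigma$ have type $(\alpha,c)$. For every $\varepsilon\in(0,1)$ there is $C$ such that, for all sufficiently small $\delta$,*

$$e^{-(1+\varepsilon)L}\le D_\sigma(\infty,\delta)\le D_\sigma(CL,\delta)\le e^{-(1-\varepsilon)L}.$$

Table 1: Spectra and floor exponents of standard activations.

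| Activation | $\Sigma(\omega)$ for $\omega>0$ | $(\alpha,c)$ | $L$ |
|---|---|---|---|
| GELU | $(1+\omega^{-2})e^{-\omega^2/2}$ | $(2,1/2)$ | $\frac{\pi^2}{8}(3/\delta)^{2/3}$ |
| SiLU | $\pi^2\cosh\pi\omega/\sinh^2\pi\omega$ | $(1,\pi)$ | $\pi^2/(2\sqrt\delta)$ |
| Softplus | $\pi/(\omega\sinh\pi\omega)$ | $(1,\pi)$ | $\pi^2/(2\sqrt\delta)$ |
| Sigmoid | $\pi/\sinh\pi\omega$ | $(1,\pi)$ | $\pi^2/(2\sqrt\delta)$ |
| Tanh | $\pi/\sinh(\pi\omega/2)$ | $(1,\pi/2)$ | $\pi^2/\sqrt{8\delta}$ |

The theorem follows from two statements at gap one.

### 3.1 THE OBSTRUCTION IS AN OUTERMOST KNOT

**Proposition 2 (A limit on total attenuation).** *Let $w\ge0$ be continuous on $[-1,1]$, let $I=\int w>0$, and let $\kappa>\pi^3/(4I)$. For all sufficiently small $r$, every defect measure with gap one satisfies*

$$\int_{-1}^1|\hat\mu(rx)|^2e^{2\kappa w(x)/r}dx\ge1.$$

The other knots can cancel an outermost knot only from one side, and the gap limits how quickly they arrive. Appendices A.1 and A.2 turn this into a bound independent of the branch count.

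### 3.2 RUNS OF EQUAL SIGNS REACH THE LIMIT

For $w(x)=1-|x|^\alpha$ we have $I=2\alpha/(\alpha+1)$, and hence $\pi^3/(4I)=\kappa_0$.

**Proposition 3 (Matching construction).** *Let $\alpha\ge1$ and $0<\kappa<\kappa_0$. There is $C$ such that, for all sufficiently small $r$, some nonzero measure $\nu$ has the following properties. It consists of at most $C/r$ atoms of mass $\pm1$, at mutual distance at least one, in an interval of length $C/r^2$. Moreover,*

$$|\hat\nu(rx)|\le Cr^{-2}e^{-\kappa(1-|x|^\alpha)/r}\qquad(|x|\le1).$$

Near each end, the signs form runs of lengths $1,3,5,\ldots$. Farther in, the run lengths stay bounded, which keeps the branch count low. Appendices A.3 and A.4 give the construction.

*Proof of Theorem 1.* Put $\Omega=(L/c)^{1/\alpha}$, $r=\delta\Omega=\kappa_0/L$ and $w(x)=1-|x|^\alpha$. With $\kappa=(1+\varepsilon)\kappa_0$, the type assumption gives

$$\Sigma(\Omega x)\ge C^{-1}e^{-(1+\varepsilon)L}e^{\kappa w(x)/r}\qquad(0<|x|\le1).$$

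Rescale $\mu$ to gap one and apply Proposition 2. By (1), the squared damage is at least $\Omega e^{-2(1+\varepsilon)L}/(2\pi C^2)$. Since $\Omega\to\infty$, the lower bound follows.

For the upper bound, apply Proposition 3 with $\kappa=(1-\varepsilon/2)\kappa_0$ and rescale $\nu$ to gap $\delta$. Then

$$|\hat\nu(\omega)|\le CL^2e^{-(1-\varepsilon/2)(L-c|\omega|^\alpha)}$$

for all $\omega$, using the atom count when $|\omega|>\Omega$. Let $d=O(L^2)$ be $\delta$ plus the diameter of the support, and put

$$\mu=\nu*([0]-[d])*([0]-[2d]).$$

This measure has $O(L)$ atoms, gap $\delta$, equally many atoms of each sign, and zero first moment. Translating a negative atom to the origin makes it a defect measure. Since $|\hat\mu|\le2d^2\omega^2|\hat\nu|$, (1) bounds the damage by $CL^6e^{-(1-\varepsilon/2)L}$. □

## 4 THE BRANCH COST OF THE FLOOR

**Theorem 2 (Smaller budgets).** *Let $\sigma$ have type $(\alpha,c)$. If $\delta\to0$ and $K=K(\delta)\ge3$ is odd with $K=o(L)$, then*

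$$\log\frac1{D_\sigma(K,\delta)}=(1+o(1))\,\frac{\alpha+1}{2\alpha}\,(K+1)\log\frac LK.$$

Two level sets of a Chebyshev polynomial attain this exponent. For the converse, unit coefficients let us encode the defect measure by two polynomials of degree at most $(K+1)/2$. Each further order of cancellation therefore costs two branches. Appendix A.5 gives the proof.

**Corollary 1 (Optimal branch count).** *For $\sigma$ of type $(\alpha,c)$ and fixed $\beta\in(0,1)$, the least number of branches giving damage at most $e^{-\beta L}$ is $\Theta(L)$ as $\delta\to0$.*

*Proof.* Theorem 1 gives sufficiency. Along any sequence with $K/L\to0$, the exponent in Theorem 2 is $o(L)$. □

Thus GELU needs $\Theta(\delta^{-2/3})$ branches, and the other activations in Table 1 need $\Theta(\delta^{-1/2})$.

## 5 SCOPE OF THE BOUNDS

The lower bounds require a gap between all pairs of knots. If opposite signs may coincide, $\sigma(z)-\sigma(z+b)+\sigma(z+b)$ is exact and has no same-sign tie. They also use the whole line, since on a bounded window extra knots could be parked out of range. The upper bounds hold on every window.

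Theorems 1 and 2 are asymptotic and give no numerical guarantee at a particular gap such as $0.5$. All results concern one activation at initialization. We report no training experiments and make no claim about accuracy.

## 6 RELATED WORK

**Multi-bias initialization.** The fixed-sign model and the dilemma are taken from Anonymous (2026). Its zero-coefficient nesting has no damage at any gap. Proposition 1 and Theorem 1 quantify how close fixed signs can come to it.

**Small exponential sums.** The closest work is Erdélyi et al. (2010), which extends the integer-frequency results of Borwein & Erdélyi (1997). Consider a sum with unit first coefficient, bounded other coefficients, and frequencies $\lambda_0=0$, $\lambda_j\ge j\delta$. They show that its $L^1$ norm on an interval of length $a\le\pi/\delta$ is at least $\exp(-C/(a\delta))$, with $C$ unspecified. Their Chebyshev-node examples, related to Uhrig's (2007) pulse sequence, show that this order is correct. Our lower bound follows their strategy of propagating smallness into the complex plane. We obtain matching constants for the whole-line weights in (1), with coefficients exactly $\pm1$, together with the dependence on the number of terms.

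**High-pass signals and equal power sums.** Lemma 1 is an instance of the duality between square waves and band-limited test functions used by Logan (1965), and we claim no novelty for it. Encoding a signal by level crossings recalls click modulation (Logan, 1984). Rounding partial sums is first-order sigma–delta quantization (Daubechies & DeVore, 2003), and Güntürk (2005) constructs rapidly vanishing $\pm1$ power series. Comparing power sums through polynomials with equal leading coefficients, and gaining a moment by subtracting a translate, are classical in the Prouhet–Tarry–Escott problem (Borwein, 2002, Chapter 11).

## 7 CONCLUSION

With $\pm1$ coefficients and a minimum knot gap, the whole-line $L^2$ damage of a ReLU unit cannot be improved beyond three branches. For GELU, SiLU and the other activations of type $(\alpha,c)$, it can be reduced to $e^{-(1+o(1))L}$ as the gap shrinks, and no further. Order $L$ branches are necessary and sufficient for any fixed fraction of that exponent. The exact trade-off when $K/L$ tends to a positive constant remains open.

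## A PROOFS

### A.1 CANCELLATION ON A HALF-LINE

**Lemma 1.** *Let $F:[0,\infty)\to[-1,1]$ be measurable and equal to one on $(0,1)$. If $\Phi(p)=\int_0^\infty F(t)e^{-pt}dt=O(e^{-s/p})$ as $p\downarrow0$, then $s\le\pi^2/4$.*

*Proof.* Suppose $s>\pi^2/4$, and put $G(u)=|u|F(u^2)$. As $q\to\infty$,

$$\langle\hat G,e^{-q\xi^2}\rangle=\sqrt{\pi/q}\;\Phi(1/(4q))=O(e^{-4sq}).$$

The left side is the Laplace transform of the pushforward of $\hat G$ under $\xi\mapsto\xi^2$, a tempered distribution supported in $[0,\infty)$. By Phragmén–Lindelöf in the two quadrants of $\operatorname{Re}q\ge1$, this transform times $e^{4sq}$ is polynomially bounded there. The Paley–Wiener–Schwartz theorem then places the support in $[4s,\infty)$. Every even test function is a smooth function of $\xi^2$, so the even distribution $\hat G$ vanishes on $(-2\sqrt s,2\sqrt s)$.

Choose $1<b<\min(2,2\sqrt s/\pi)$. The function $g(u)=\sin(\pi u)/(u(1-u^2))$ has spectrum in $[-\pi,\pi]$. Test $G$ against $g(bu)\chi(\epsilon u)$, where $\chi$ is a Schwartz function with compact spectrum and $\chi(0)=1$. Letting $\epsilon\to0$ gives

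$$\int_0^\infty F(u^2/b^2)\frac{\sin\pi u}{1-u^2}\,du=0.$$

The integrand is at least $|\sin\pi u|/(1-u^2)$, strictly so on $(1,b)$. That even minorant has integral zero, because $2/(1-u^2)=1/(u+1)-1/(u-1)$ and the numerator is periodic. This is a contradiction. □

### A.2 PROOF OF PROPOSITION 2

Suppose the inequality fails along a sequence $r\to0$. Translation, reflection and negation preserve $|\hat\mu|$. We may therefore assume that the leftmost knot is at zero with sign $+1$, and that at least $(K+1)/2\ge2$ knots lie at or to the left of $t_*$. Then $F=\mu*\mathbf 1_{[0,1)}$ satisfies

$$|F|\le2,\qquad F=1\text{ on }[0,1),\qquad |F|\le1\text{ on }[0,t_*).$$

Let $\Phi$ be its Laplace transform and put $\Psi(p)=(p^2+r^2)\Phi(p)$. The function $\Psi(r\tan\zeta)$ is bounded and analytic on the strip $0\le\operatorname{Re}\zeta\le b:=\pi/2-r$.

On the right boundary, $|p^2+r^2|/\operatorname{Re}p=2r/\sin2r$. Since $|\Phi|\le2/\operatorname{Re}p$, we have $|\Psi|\le4$ there for small $r$. On the left boundary $\zeta=i\beta$, we have $|\Psi|\le|\hat\mu(r\tanh\beta)|$.

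Fix $p\in(0,1)$. Harmonic measure on the left boundary, seen from $\arctan(p/r)$, is

$$\frac{\sin\vartheta\;d\beta}{2b(\cosh(\pi\beta/b)+\cos\vartheta)},\qquad \vartheta=\frac\pi b\bigl(b-\arctan(p/r)\bigr)\sim2r(1/p-1).$$

In the variable $x=\tanh\beta$, its density $h_r$ satisfies $h_r(x)/r\to(1/p-1)/\pi$, pointwise and boundedly. Subharmonicity and the inequality $\log X\le X^2$ give

$$\log|\Psi(p)|\le\log4-\frac\kappa r\int h_rw+\int h_r(x)|\hat\mu(rx)|^2e^{2\kappa w(x)/r}dx.$$

The last term is $O(r)$. Pass to a weak-* limit $F_\infty$ of the functions $F$. Its Laplace transform satisfies

$$p^2|\Phi_\infty(p)|\le4e^{-s(1/p-1)}\quad(0<p<1),\qquad s=\kappa I/\pi>\pi^2/4.$$

If $K\to\infty$ along a subsequence, then $t_*\to\infty$ and $|F_\infty|\le1$. This contradicts Lemma 1, applied with any exponent strictly between $\pi^2/4$ and $s$.

If $K$ is bounded, we may assume that each atom converges or escapes to infinity. Then $F_\infty$ is nonzero and compactly supported. Its transform is entire and cannot vanish to infinite order at zero, again a contradiction. □

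### A.3 A COORDINATE ADAPTED TO THE SPECTRUM

Here and in A.4, $w(x)=1-|x|^\alpha$ and $I=2\alpha/(\alpha+1)$.

**Lemma 2.** *For $0<\lambda<1$ there are $q,C>0$ and a real-analytic, even, $2\pi$-periodic function $\tau$ with*

$$\tau(0)=0,\quad \tau(\pi-\phi)=\tau(\pi)-\tau(\phi),\quad \tau'>0\text{ on }(0,\pi),\quad q\tau''(0)\ge\frac{\lambda\pi}{2I},$$

*and the following property. If $k\ge1$ and a bounded function $H$ on $[0,\pi]$ is orthogonal to $\sin n\phi$ for all integers $1\le n\le k$, then*

$$\left|\int_0^\pi H(\phi)e^{-ixk\tau(\phi)}\tau'(\phi)\,d\phi\right|\le C\|H\|_\infty e^{-\lambda qkw(x)}\qquad(|x|\le1).$$

*Proof.* For large $R$, let $A(\beta)=\tanh\beta$ on $[-R/2,R/2]$ and extend it by $A(\beta+R)=-A(\beta)$. Put

$$Y=\alpha|A|^{\alpha-1}\operatorname{sgn}A,\qquad U=1+(\alpha-1)|A|^\alpha.$$

Young's inequality gives $U-xY\ge w(x)$. For $|\operatorname{Im}\xi|<\pi/2$, define

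$$Z(\xi)=\frac1\pi\int_{\mathbb R} Y(\beta)\bigl(\tanh(\xi-\beta)+\tanh\beta\bigr)d\beta,$$

and define $\Theta$ in the same way with $U$ in place of $Y$. For $0<v<\pi/2$, the kernel $\operatorname{Im}\tanh(s+iv)=\sin2v/(\cosh2s+\cos2v)$ is positive and has integral $2v$ in $s$. Hence, on the line $\operatorname{Im}\xi=\lambda\pi/2$,

$$\operatorname{Im}\Theta\ge\lambda,\qquad \operatorname{Im}(\Theta-xZ)\ge\lambda w(x).\tag{2}$$

On the real line, $\Theta'$ is positive, even and $R$-periodic, while $Z'$ is odd and satisfies $Z'(\xi+R)=-Z'(\xi)$. Thus $Z$ is even about both $0$ and $R$. The bounded harmonic function $\operatorname{Im}Z$ therefore vanishes on three sides of $(0,R)\times(0,\pi/2)$, and it has boundary values $Y>0$ on the top. The maximum principle and Hopf's lemma give $Z'>0$ on $(0,R)$.

Set $q=\pi/\Theta(R)$ and define $\tau(q\Theta(\xi))=qZ(\xi)$ for real $\xi$. The stated symmetries and monotonicity follow. As $R\to\infty$, dominated convergence and the substitution $x=\tanh\beta$ give

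$$\Theta'(0)\to\frac1\pi\int_{-1}^1\bigl(1+(\alpha-1)|x|^\alpha\bigr)dx=\frac{2I}\pi,\qquad Z''(0)\to\frac2\pi\int_{-1}^1\alpha|x|^\alpha dx=\frac{2I}\pi.$$

So $q\tau''(0)=Z''(0)/\Theta'(0)^2\to\pi/(2I)$. Fix $R$ large enough for the required inequality.

Up to a constant factor, the $n$th sine coefficient of the odd function $e^{-ixk\tau}\tau'$ is

$$\int_{-R}^Re^{iq(n\Theta-xkZ)}Z'\,d\xi.$$

The integrand is $2R$-periodic, so we may shift the path to $\operatorname{Im}\xi=\lambda\pi/2$. For $n>k$, (2) bounds the integral by $Ce^{-\lambda q(n-k)}e^{-\lambda qkw(x)}$. Summing over $n>k$ proves the lemma. □

### A.4 PROOF OF PROPOSITION 3

Fix $\lambda<1$ with $\lambda^5\kappa_0>\kappa$, take $\tau,q$ from Lemma 2, and put $\eta=(1-\lambda)/2$. Let $Q$ be large, let $\gamma=Q^{-1/4}$, and let $N\ge Q^2$ be even. In Steps 1–3, implied constants are independent of $Q$ and $N$. Define

$$\phi=\frac{\pi u}N,\qquad c_N=\frac{2N^2}{\lambda\pi^2\tau''(0)},\qquad t(u)=c_N\tau(\phi).$$

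On $[0,N]$,

$$t(u)=u^2/\lambda+O(u^4/N^2),\qquad t'(u)\asymp\min(u,N-u),\qquad |t''(u)|\le C.\tag{3}$$

Call a function on $[0,N]$ *high-pass* if it is orthogonal to $\sin n\phi$ for $1\le n\le\lambda N$. Put

$$M(u)=1+\operatorname{dist}(u,N\mathbb Z),\qquad M_j=M(j+\tfrac12),\qquad v_j=\min(M_j,Q).$$

Note that $v_j\le v_i(1+|i-j|)$.

**Step 1: an exactly high-pass pulse train.** Fix an even Schwartz function $\rho\ge0$ with integral one and spectrum inside $(-(1-\lambda)\pi,(1-\lambda)\pi)$. Let

$$\psi=\cos(\pi\eta)\;\rho*\min(1,Q/M).$$

This is a polynomial in $\cos\phi$ of degree less than $(1-\lambda)N$. It satisfies

$$0<\psi\le\cos\pi\eta,\qquad \psi\asymp\min(1,Q/M),\qquad |\psi'|\le1/Q,$$

and $\psi=\cos\pi\eta+O(Q^{-3})$ wherever $M\le Q/2$.

Each equation $\cos\pi u=\pm\psi(u)$ has a root in each of the $N$ cells $(j,j+1)$. Each has degree $N$ in $\cos\phi$, so there are no other roots in $[0,N]$. Let $I_j=[u_j^-,u_j^+]\subset[j+\eta,j+1-\eta]$ be the interval between the two roots in cell $j$.

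The function $\sum_j(-1)^j\mathbf 1_{I_j}$ is high-pass. Indeed, its integral against $n\sin n\phi\,d\phi$ is the difference between the sums of $\cos n\phi$ over the two root sets. The two polynomials agree in all coefficients above degree $\deg\psi$. By Newton's identities, their roots have equal power sums of every order $n\le\lambda N$.

Write $h_j=|I_j|$ and $\ell_j=|t(I_j)|$. From $u_j^\pm=j+\frac12\pm\pi^{-1}\arcsin\psi(u_j^\pm)$, the midpoint of $I_j$ is $j+\frac12+O(1/Q)$, and

$$h_j\asymp v_j/M_j,\qquad |h_i-h_j|\le C|i-j|/Q,\qquad \ell_j\asymp v_j.\tag{4}$$

By (3), we also have $\ell_j=2j+1+O(Q^{-2})$ for $j\le\sqrt Q$. The short pulses thus already have nearly integer lengths.

**Step 2: rounding.** Let $S_j=\sum_{i=0}^j(-1)^i\ell_i$, with $S_{-1}=0$. Since $N$ is even and $\ell_{N-1-j}=\ell_j$, we have $S_{N-1}=0$ and $S_{N-2-j}=S_j$. Let $\bar S_j$ be a nearest integer to $S_j$, and put $n_j=(-1)^j(\bar S_j-\bar S_{j-1})$.

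Within $\sqrt Q$ of either end, $|\bar S_j-S_j|=O(Q^{-3/2})$. Elsewhere, $v_j\ge\sqrt Q$. Hence

$$|\bar S_j-S_j|+|n_j-\ell_j|\le C\gamma^2v_j.\tag{5}$$

For large $Q$, each $n_j$ is therefore a positive integer of size $O(Q)$.

**Step 3: shifting the pulses.** Let $\mathcal Y$ be the $N$-dimensional space of real $2N$-periodic sequences with $y_{-1-j}=-y_j$, normed by $\|y\|=\max_j|y_j|/v_j$. Extend $h_j$ with period $2N$ and $h_{-1-j}=h_j$. For $\|y\|\le\gamma$ and $0\le j<N$, define

$$s_j=(-1)^jy_j/h_j=O(\gamma M_j),\qquad J_j(s)=t(u_j^-)+s+[0,n_j].$$

By (3)–(5), for $|s|\le|s_j|$ the interval $I_j(s)=t^{-1}(J_j(s))$ has length $h_j(1+O(\gamma))$, and its endpoints are within $O(\gamma)$ of those of $I_j$. It stays inside cell $j$ when $Q$ is large. Put

$$F^\circ=\sum_j(-1)^j\mathbf 1_{t(I_j)},\qquad F_y=\sum_j(-1)^j\mathbf 1_{J_j(s_j)},\qquad \Delta_y(u)=\int_0^{t(u)}(F_y-F^\circ).$$

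Then $\Delta_y(0)=\Delta_y(N)=0$. We will choose $y$ so that $\Delta_y$ is high-pass.

Extend $\Delta_y$ to be odd and $2N$-periodic. Fix an even Schwartz function $\chi$ such that $\hat\chi$ is nonnegative, positive on $[-\pi,\pi]$, and supported in $|\xi|<(2-\lambda)\pi$. Define $E(y)\in\mathcal Y$ by

$$E(y)_i=(\chi*\Delta_y)(i+\tfrac12).$$

It suffices to solve $E(y)=0$. To see this, note that $\chi*\Delta_y$ is a sine polynomial in $\phi$ of degree below $(2-\lambda)N$. At half-integer $u$, the modes $1,\ldots,N$ are independent, and a mode $n>N$ coincides with mode $2N-n>\lambda N$. So $E(y)=0$ forces every mode up to $\lambda N$ to vanish.

By (5), $\Delta_0=O(\gamma^2v_j)$ on cell $j$, so $\|E(0)\|\le C\gamma^2$. On the same cell,

$$\Delta_y-\Delta_0=-\frac{y_j}{h_j}\int_0^1\mathbf 1_{I_j(\theta s_j)}\,d\theta.$$

The estimates on $I_j(s)$ and the rapid decay of $\chi$ and $\chi'$ now give

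$$\|E(y)+By\|\le C\gamma^2\qquad(\|y\|\le\gamma),\tag{6}$$

where $B:\mathcal Y\to\mathcal Y$ is defined by

$$(By)_i=\sum_{j\in\mathbb Z}b_{h_j}(i-j)\,y_j,\qquad b_h(i)=\int_{-1/2}^{1/2}\chi(i+hs)\,ds.$$

We invert $B$ by freezing its coefficients. The Fourier series of $b_h$ is the $2\pi$-periodization of $\hat\chi(\xi)\sin(h\xi/2)/(h\xi/2)$. It is smooth and strictly positive for all $h\in[0,1]$ and all $\xi$. So $b_h$ has a convolution inverse $g_h$, and the sequences $b_h$, $\partial_hb_h$ and $g_h$ decay rapidly, uniformly in $h$.

The matrix $G_{ij}=g_{h_i}(i-j)$ is therefore bounded in our norm. By (4),

$$(GB)_{ij}=(g_{h_i}*b_{h_j})(i-j)=\mathbf 1_{i=j}+O\bigl(Q^{-1}(1+|i-j|)^{-3}\bigr).$$

Thus $\|GB-\mathrm{Id}\|\le C/Q$. For large $Q$ this gives $\|y\|\le C\|By\|$, so $B$ is invertible on $\mathcal Y$ with $\|B^{-1}\|\le C$.

By (6), the continuous map $y\mapsto y+B^{-1}E(y)$ sends the ball of radius $\gamma$ into the ball of radius $C\gamma^2$. Fix $Q$ so large that $C\gamma\le1$ and all the preceding requirements hold. Brouwer's theorem gives a fixed point, at which $E(y)=0$.

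**Step 4: placing the atoms.** For each $j$, place $n_j$ atoms of sign $(-1)^j$ at unit spacing, starting at the left endpoint of $J_j(s_j)$. The resulting measure $\nu$ has gap one and $O(N)$ atoms in an interval of length $O(N^2)$. It satisfies $\nu*\mathbf 1_{[0,1)}=F_y$ almost everywhere.

Integration by parts gives

$$\hat F_y(\omega)=c_N\int_0^\pi\bigl(F^\circ(t(u))+i\omega\Delta_y(u)\bigr)e^{-i\omega c_N\tau(\phi)}\tau'(\phi)\,d\phi.$$

Both $F^\circ\circ t$ and $\Delta_y$ are high-pass and bounded independently of $N$. Also $|\widehat{\mathbf 1_{[0,1)}}|\ge1/2$ on $[-1,1]$. Apply Lemma 2 with $k=\lambda N$, and put $r_N=\lambda N/c_N$. For large $N$ and $|x|\le1$,

$$|\hat\nu(r_Nx)|\le CN^2e^{-\lambda^2qNw(x)},\qquad \lambda^2qN\,r_N=\tfrac12\lambda^4\pi^2q\tau''(0)\ge\lambda^5\kappa_0>\kappa.$$

Given small $r$, take the largest even $N$ with $r_N\ge r$. Then $N\asymp1/r$, $r_N/r\to1$, and $w(rx/r_N)\ge w(x)$. The proposition follows. □

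### A.5 PROOF OF THEOREM 2

Put $m=(K+1)/2$ and $\theta=\delta m^{1+1/\alpha}$. Then $\theta\to0$ and

$$\log(1/\theta)=(1+1/\alpha)\log(L/K)+O(1).$$

We must show that the exponent is $(1+o(1))m\log(1/\theta)$. Constants below depend only on $\sigma$.

**Construction.** Let $T_m$ be the Chebyshev polynomial. Put positive atoms at the roots of $T_m=1/2$ and negative atoms at the roots of $T_m=-1/2$. Their gap is at least $2\sin(\pi/2m)\sin(\pi/6m)\ge2/(3m^2)$, so dilation by $2m^2\delta$ gives gap at least $\delta$. All moments below order $m$ vanish by Newton's identities. Taylor's theorem then gives

$$|\hat\mu(\omega)|\le2m\,|2m^2\delta\omega|^m/m!\le|Cm\delta\omega|^m.$$

Translate a negative atom to zero. Since $\int|\widehat{\sigma''}|^2|\omega|^{2m-4}d\omega\le(Cm^{1/\alpha})^{2m}$, (1) bounds the damage by $(C\theta)^m$.

**Converse.** Consider a unit with at most $K$ branches and finite damage $D$. Put $h_0=m^{1/\alpha-1}$ and $\epsilon(h)=\max_{1\le n\le m}|\hat\mu(nh)|$. Let $\mathbb E$ denote the average over $h\in(0,h_0)$. Since $\Sigma\ge C^{-m}$ on $(0,m^{1/\alpha}]$, (1) gives

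$$\mathbb E\,\epsilon^2\le\sum_{n=1}^m\frac1{nh_0}\int_0^{mh_0}|\hat\mu|^2\le C^mD^2.\tag{7}$$

Let $P_\pm(z)=\prod(1-ze^{-iht})$, with the products taken over the positive and the negative atoms respectively. Both have degree at most $m$, and

$$\frac{P_+(z)}{P_-(z)}=\exp\Bigl(-\sum_{n\ge1}\hat\mu(nh)\frac{z^n}n\Bigr)\qquad(|z|<1).$$

If $\epsilon\le1$, the coefficients of this ratio in degrees $1,\ldots,m$ are dominated by those of $(1-z)^{-\epsilon}$, hence by $\epsilon$. Multiplying by $P_-$ gives

$$|P_+(z)-P_-(z)|\le4^m\epsilon\qquad(|z|\le1).\tag{8}$$

For $\epsilon>1$, (8) is trivial. We draw two bounds from it.

First, there are at least two positive knots, so one of them, say $t_+$, is at distance at least $\delta/2$ from every negative atom, including $t_*$. Evaluate (8) at $z=e^{iht_+}$, where $P_+$ vanishes. Take logarithms and average, using

$$\mathbb E\log|1-e^{ihs}|\ge\log\min(1,h_0|s|)-C.$$

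Since $h_0\delta=\theta/m^2$, Jensen's inequality and (7) yield

$$D\ge\bigl(\theta/(Cm^2)\bigr)^m.\tag{9}$$

Second, take $n=\lceil m/\theta\rceil\ge2m$. On $|z|\le1-m/n$ we have $|P_-|\ge(m/n)^m$. If $(4n/m)^m\epsilon\le1/2$, then (8) and Cauchy's estimate for $\log(P_+/P_-)$ give

$$|\hat\mu(nh)|\le2n(16n/m)^m\epsilon\le(C/\theta)^{m+1}\epsilon.$$

Otherwise the same bound follows from $|\hat\mu|\le2m$. Now square and average over $h$. Because $nh_0$ lies between $1/(m\delta)$ and $2/(m\delta)$, (7) gives

$$\int_{-1}^1\bigl|\hat\mu\bigl(x/(m\delta)\bigr)\bigr|^2dx\le(C/\theta)^{2m+2}D^2.$$

Proposition 2, with $w=1$, $\kappa=4$ and $r=1/m$, bounds the left side below by $e^{-8m}$ for all large $m$. For such $m$,

$$D\ge(\theta/C)^{m+1}.\tag{10}$$

Use (9) when $m\le\log(1/\theta)$ and (10) otherwise. In both cases $\log(1/D)\le(1+o(1))m\log(1/\theta)$, which matches the construction. □
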